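# Going Beyond Adjacent Pairs: Optimal Permutation Sampling at Polynomially Many Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation-sensitive graph neural network reads the $n$ neighbors of a node in several cyclic orders. Huang, Wang, Li and He showed that $\lfloor n/2\rfloor$ orders, the minimum possible, make every two neighbors consecutive. A sequence model also relates inputs that are not consecutive, however, and at distance two their orders reach only $O(n)$ pairs. We prove that, for every sufficiently large $n$, the same number of orders can place every pair at distance $d$ for all $d\le n^{1/35}$ simultaneously. We also obtain optimal packings and optimal directed families in this range. As a consequence, $n-1$ orders reproduce the average over all $n!$ orders for every aggregator built from pairwise interactions of range at most $n^{1/35}$.

## 1 Introduction

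The neighbors of a node have no natural order. An aggregator that reads them as a sequence can be made invariant by averaging over all $n!$ orderings [2], but this is too expensive. One therefore looks for a few orderings that retain the statistics the aggregator uses.

Huang et al. [1] do this for consecutive pairs. They call a cyclic ordering of the neighbors an *arrangement*. Their Theorem 1 states that $\lfloor (n-1)/2\rfloor$ arrangements can have no consecutive pair in common, and that $\lfloor n/2\rfloor$ arrangements can make every pair consecutive. Their network, PG-GNN, is built on this theorem.

Both numbers are optimal, but the guarantee concerns only one distance, or *lag*. At lag two, the arrangements of PG-GNN cover at most $3n$ of the $\binom n2$ pairs. Counting does not force this loss, since an arrangement contains $n$ pairs at every lag below $n/2$.

We show that further lags need no further arrangements. For every large $n$, both optimal numbers are attained at all lags up to $n^{1/35}$ at once. In graph-theoretic terms, the complete digraph of every large order has a Hamilton decomposition whose $d$-th powers also decompose it, for each $d\le n^{1/35}$. The same holds for complete graphs, after adding or removing a perfect matching when $n$ is even.

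## 2 Related Work

**Permutation-Sensitive Aggregation.** GraphSAGE with an LSTM [3] and the sampled form of Janossy pooling [2] use random orderings. The deterministic family of [1] comes from Walecki's Hamilton decomposition [4]. For ordered pairs, PG-GNN uses $n-1$ arrangements when $n$ is odd and $n$ when $n$ is even. Tillson [5] showed that $n-1$ suffice for even $n\ge8$. These guarantees concern lag one.

**Higher-Order Dependencies.** Lang, Piga and Sanhueza-Matamala [6] and Fan and Lu [7] recently decomposed large complete $k$-uniform hypergraphs into tight Hamilton cycles whenever divisibility permits. This extends Walecki's theorem to sets of $k$ consecutive nodes, for fixed $k$. It necessarily uses $\Theta(n^{k-1})$ arrangements.

**Balance at Several Lags.** Kobayashi et al. [8] constructed Hamilton decompositions of $K_n$ that are exact at lags one and three for every odd $n\ge7$; see also [9]. Directed families that are exact at lags $1,\dots,t$ are the circular Tuscan-$t$ arrays studied by Etzion, Golomb and Taylor [10]. For prime $n$, the maps $x\mapsto x+v$ are exact at every lag. Ollis [11] lists constructions of related crossover designs for special orders.

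***Relations to Our Work.*** (*i*) We keep the optimal numbers of [1, 5]. (*ii*) We place no arithmetic condition on $n$. (*iii*) The number of lags grows as a power of $n$, which to our knowledge has not previously been obtained for all large orders.

The proof borrows three general ideas. Correcting an algebraic template by local changes is central to Keevash's work [12]. Expressing a balanced error through four-cycles goes back to the theory of integral designs [13]. Our coset swaps are analogues of cycle switches in Latin squares [14]. The main new ingredient is a staircase of coset swaps that changes four pairs at one lag and nothing at the other lags.

## 3 Designing Optimal Arrangements via Coset Swaps

We first state the sampling theorem, then apply it to aggregation and discuss its limits.

### 3.1 Preliminaries

An *arrangement* of $n$ nodes is a permutation $\pi$ of them consisting of a single cycle. At *lag* $d$, it *covers* the ordered pairs $(x,\pi^d x)$ and the unordered pairs $\{x,\pi^d x\}$. Pairs always consist of distinct nodes.

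For $1\le d<n/2$, an arrangement covers $n$ pairs of each kind. Thus covering all unordered pairs at one such lag takes at least $\lfloor n/2\rfloor$ arrangements, and at most $\lfloor(n-1)/2\rfloor$ arrangements can cover disjoint sets of them. Covering all ordered pairs takes at least $n-1$.

### 3.2 Permutation Sampling Strategy

All three bounds are attained at polynomially many lags simultaneously.

**Theorem 1.** *There is an absolute constant $n_0$ such that the following holds for every $n\ge n_0$, with $t=\lfloor n^{1/35}\rfloor$.*

*(a) If $n$ is odd, there are $(n-1)/2$ arrangements that, at each lag $1\le d\le t$, cover every unordered pair exactly once.*

*(b) If $n$ is even and $M$ is a perfect matching, there are $n/2-1$ arrangements that, at each lag $1\le d\le t$, cover every unordered pair outside $M$ exactly once and no pair of $M$. There are also $n/2$ arrangements that, at each of these lags, cover every unordered pair outside $M$ exactly once and every pair of $M$ exactly twice.*

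*(c) For either parity of $n$, there are $n-1$ arrangements that, at each lag $1\le d\le t$, cover every ordered pair exactly once.*

Theorem 1 of [1] is the packing and covering statement for $t=1$. Using it for $n<n_0$, we obtain an absolute $c>0$ such that its conclusions hold for every $n\ge4$ at all lags up to $n^c$.

Here is an outline of the proof. Take an abelian group slightly larger than $n$ whose order has only prime factors that exceed $t$ and are small compared with $n$. Its nonzero translations are exact at all lags up to $t$. Discarding a few elements and translations, and joining cycles, gives arrangements with sparse errors. These errors can be written as a sum of alternating four-cycles.

Now swap two nodes $a,a'$ in every translation from a coset of a subgroup containing $a'-a$. This changes no pair count. If two such operations move nodes $d$ places apart in one arrangement, however, they change one alternating four-cycle at lag $d$. We chain these operations, using only small subgroups, to cancel each error. The local lemma keeps the different chains apart. Appendix B gives the full proof.

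### 3.3 Network Architecture

Consider a permutation-sensitive function with pairwise interactions of range $t$:

$$
f(h_1,\dots,h_n)=\sum_{i=1}^n\Big(\phi_0(h_i)+\sum_{d=1}^t\phi_d(h_i,h_{i+d})\Big).\tag{1}
$$

Indices are cyclic and the functions $\phi_d$ are arbitrary. One example is a circular convolution of width $t+1$, followed by a quadratic activation and sum pooling.

**Corollary 2.** *Let $n$ and $t$ be as in Theorem 1. For every $f$ of the form (1), the average of $f$ over the $n-1$ arrangements of part (c) equals its average over all $n!$ orderings. No smaller nonempty family has this property.*

This aggregator is therefore exactly permutation-invariant, with linear sampling complexity. The proof is in Appendix C.

### 3.4 Coverage Analysis

The next statement compares Theorem 1 with PG-GNN and limits the possible range of lags. Its second part is a classical observation; see [10]. Both parts are proved in Appendix D.

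**Proposition 3.** *(i) The arrangements of PG-GNN cover at most $3n$ unordered pairs at lag two. (ii) If $t<n$ and $n-1$ arrangements cover every ordered pair exactly once at each lag up to $t$, then there are $t$ mutually orthogonal Latin squares of order $n$.*

By the Bruck–Ryser theorem [15], the full range $t=n-1$ is thus impossible for infinitely many $n$. Part (ii) also shows that Theorem 1 implies a polynomial lower bound for orthogonal Latin squares, a result of the kind first proved by Chowla, Erdős and Straus [16].

## 4 Conclusion and Future Work

The number of arrangements needed for consecutive pairs also suffices for all lags up to $n^{1/35}$. The result is asymptotic: $n_0$ is very large, the exponent is not optimized, and we make no empirical claims. Our families need not be orbits of a permutation group, and Corollary 2 does not cover general recurrent networks. Explicit families at practical degrees, and the largest exponent valid for all large $n$, are natural next questions.

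## A Background on Probability and Number Theory

Besides Chernoff's bound and the prime number theorem, we use three standard results.

**Theorem A.1** (Asymmetric local lemma [17]). *Consider finitely many events, each determined by some of a collection of independent variables. Suppose that, for each event $E$, the probabilities of $E$ and of the events sharing a variable with $E$ sum to at most $1/8$. Then with positive probability none of the events occurs.*

**Theorem A.2** (Prime sums, from the Vinogradov–Korobov zero-free region; see [18, Ch. 1]). *For fixed $B>0$, uniformly for real $|\tau|\le Y^B$,*

$$
\sum_{Y<p\le2Y}(\log p)\,p^{-1+\mathrm i\tau}=\int_Y^{2Y}x^{-1+\mathrm i\tau}\,dx+O_B\big((\log Y)^{-B}\big),
$$

*where the sum is over primes.*

**Theorem A.3** (Mean value theorem [19, Theorem 9.1]). *For every real interval $I$ and all complex numbers $c_k$,*

$$
\int_I\Big|\sum_{k\le L}c_kk^{\mathrm i\tau}\Big|^2d\tau=O\Big((|I|+L)\sum_{k\le L}|c_k|^2\Big).
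$$

## B Proof of Theorem 1

We prove all parts together. Parts (a) and (b) form the *undirected case*, and part (c) is the *directed case*. Let $m$ be the required number of arrangements. Throughout, $n$ is large and implied constants are absolute. Define $y$ and $\eta$ by

$$
n=2^{287}y^{34},\qquad \eta=y^{-11}.
$$

Then $t\le y/4$. Let $p$ be the least prime greater than $y$, so that $p/y\to1$.

### B.1 Choosing the Group

The first lemma is a routine application of Dirichlet polynomials.

**Lemma B.1.** *There are primes $p_r\in(2^ry,2^{r+1}y]$, $1\le r\le23$, such that $N=p^{11}p_1\cdots p_{23}$ satisfies $\eta N\le N-n\le3\eta N$.*

**Proof.** Choose the primes $p_r$ independently in their intervals, with probabilities proportional to $(\log p_r)/p_r$. Put

$$
\Lambda=\sum_{r=1}^{23}\log\frac{p_r}{2^ry},\qquad s=\log\frac{n}{2^{276}y^{23}p^{11}}+2\eta=11\log2+o(1).
$$

It suffices to show that $\Lambda\in[s,s+\eta]$ with positive probability, since then $2\eta\le\log(N/n)\le3\eta$.

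Let $g_r$ be the characteristic function of the $r$-th summand, and $g$ that of the uniform distribution on $[0,\log2]$. We have $g(\tau)=O(1/(1+|\tau|))$. Theorem A.2 gives $g_r(\tau)=g(\tau)+O((\log y)^{-12})$ for $|\tau|\le y^{12}$.

Fix a smooth $\psi\ge0$ supported in $[0,1]$ with integral one. Fourier inversion gives

$$
\frac1\eta\,\mathbb E\,\psi\Big(\frac{\Lambda-s}\eta\Big)=\frac1{2\pi}\int\hat\psi(\eta\tau)e^{-\mathrm i\tau s}\prod_{r=1}^{23}g_r(\tau)\,d\tau .
$$

For $|\tau|\le(\log y)^{12}$, each $g_r(\tau)$ is $O(1/(1+|\tau|))$. By dominated convergence, the contribution of this range tends to the density at $11\log2$ of a sum of 23 independent uniform variables on $[0,\log2]$. That density is positive.

For $(\log y)^{12}<|\tau|\le y^{12}$, we have $g_{23}(\tau)=O((\log y)^{-12})$. Up to factors of modulus one, $g_1\cdots g_{11}$ and $g_{12}\cdots g_{22}$ are Dirichlet polynomials of length $O(y^{11})$. Their coefficients are nonnegative, sum to one, and are $O(y^{-11}(\log y)^{11})$ by unique factorization. By Theorem A.3 and Cauchy–Schwarz, the integral of $|g_1\cdots g_{22}|$ over any interval of length $1/\eta$ is $O((\log y)^{11})$. Since $\hat\psi$ decays rapidly, this range contributes $O(1/\log y)$.

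Rapid decay also makes the contribution of $|\tau|>y^{12}$ tend to zero. Hence the expectation is positive. ∎

Fix these primes and put

$$
\Gamma=A\times Q_1\times\dots\times Q_{23},\qquad A=\mathbb Z_p^{11},\quad Q_r=\mathbb Z_{p_r}.
$$

Thus $|\Gamma|=N$ and $|A|\ge1/\eta$. Multiplication by a nonzero integer of absolute value at most $4t$ is invertible on $\Gamma$ and on each of its subgroups. We write $x_A$ for the $A$-coordinate of $x$.

Choose an $n$-set $V\subset\Gamma$ that omits $O(\eta|A|)$ elements from each coset of $A$. For odd $n$, distribute $n$ elements as evenly as possible among the cosets. For even $n$, distribute $n/2$ pairs as evenly as possible. They fit because $|A|n/N\le|A|-1$ and $|A|-1$ is even. Identify the nodes with $V$ so that, in part (b), each pair of $M$ lies in a coset of $A$.

### B.2 The Initial Family

An element of order less than $1/\eta$ has at least 11 zero coordinates among the $Q_r$. The proportion of such elements is at most $(\sum_r1/p_r)^{11}\le\eta$. Hence at least $n$ elements have order at least $1/\eta$. Choose $m$ of them, with no two opposite in the undirected case. Let $S$ consist of the chosen elements, together with their negatives in the undirected case. Then $|S|\ge n-2$.

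For each chosen $v$, select a *cut point* $c$ in every coset of $\langle v\rangle$, and list that coset as $c+v,c+2v,\dots,c$. Concatenate these lists cyclically and delete the elements outside $V$. This gives an arrangement $\pi_v$ of $V$. Call the resulting family $\mathcal F_0$. In the undirected case, $\pi_{-v}$ denotes $\pi_v$ read backwards, with the same cut points.

Call $(v,x)\in\Gamma^2$ a *fault* if $v\notin S$, if $x\notin V$, or if $x$ is a cut point of $v$. The cut points can be chosen so that:

- **(F1)** For each $v\in S$, there are $O(\eta N)$ faults $(v,x)$.
- **(F2)** For each $z\in V$ and $|j|\le3t$, there are $O(\eta N)$ values of $v$ for which $(v,z+jv)$ is a fault.

Property (F1) always holds. In (F2), the conditions $v\notin S$ and $z+jv\notin V$ each account for $O(\eta N)$ values. Choose the cut points independently and uniformly. For fixed $z,j$, the number of chosen $v$ with cut point $z+jv$ is a sum of independent indicators with mean at most $\eta N$. Chernoff's bound and a union bound make all these numbers at most $2\eta N$. Replacing $j$ by $-j$ accounts for the negatives.

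For $v\in S$ and $x\in V$, the *slot* $(v,x)$ is the place that $x$ occupies in $\pi_v$. We call $v$ its *step* and $x$ its *position*. In the undirected case, $(v,x)$ and $(-v,x)$ name the same slot. Our only operation will be to swap the nodes in two slots of one arrangement, so we always have $m$ arrangements. Slots keep their original names after swaps.

Call $(v,x)\in\Gamma^2$ *$k$-clear* if none of the pairs $(v,x+jv)$ with $|j|\le k$ is a fault. In that case $\pi_v^jx=x+jv$ for $|j|\le k$. A slot that is not $t$-clear is *rough*. No rough slot lies within $t$ places of a $2t$-clear slot.

For $0<|j|\le t$, the *term* $[x,x']_j$ records that $x'$ is $j$ places after $x$. Its lag is $|j|$. We identify it with $[x',x]_{-j}$, and in the undirected case also with $[x',x]_j$. A family $\mathcal F$ has the formal sum

$$
D(\mathcal F)=\sum_{\pi\in\mathcal F}\ \sum_{x\in V}\ \sum_{d=1}^t[x,\pi^dx]_d .
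$$

Let $D^*$ be the sum prescribed by the theorem. A signed sum of terms is *balanced* if, at each lag, all its signed degrees vanish. In the directed case we require this separately for in-degrees and out-degrees. Both $D(\mathcal F_0)$ and $D^*$ are $|S|$-regular at every lag, so their difference is balanced.

### B.3 Randomizing the Errors

We now specify a list of swaps. Its shape is fixed in advance, but all its slots other than the rough ones are functions of independent uniform variables. Variables take values in $\Gamma$ unless stated otherwise. We call these entries *random slots*, and regard different entries as different even if their values coincide. Certain pairs of the form $(v,x),(v,x+dv)$, with $0<|d|\le t$, will be declared *linked*.

Call $(v,x)$ and $(v',x')$ *$k$-close* if

$$
v'=\varepsilon v\quad\text{and}\quad x'-x=ev\qquad\text{for some }\varepsilon=\pm1,\ |e|\le k.\tag{2}
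$$

An outcome of the variables is *admissible* if every random slot is $2t$-clear and no two random slots are $t$-close unless they are linked.

Sections B.3 and B.4 compute the effect of the swaps in an admissible outcome. Section B.5 proves that one exists. We treat the ends of terms as formal affine expressions in the variables. All statements about distributions refer to the unconditioned variables.

**Stage 1.** For each rough slot $(v,c)$, take a new variable $X$ and swap $(v,c)$ with $(v,X)$.

Let $E$ be the part of $D(\mathcal F_0)$ coming from pairs of slots neither of which is rough. Its terms have the form $[x,x+dv]_d$. They are distinct, since a term determines its arrangement. None is a pair of $M$, since $dv\notin A$. Thus $D^*-E$ has nonnegative coefficients.

The *demands* are the terms of $D^*-E$, with multiplicity, together with the terms $[X,X+jv]_j$, $0<|j|\le t$, for each swap of Stage 1. In every demand $[a,b]_d$, the difference $b-a$ is a nonzero constant.

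**Stage 2.** For each demand $[a,b]_d$, take new variables $U,Y$. Swap $(U,a)$ with $(U,Y)$, and swap $(U,b)$ with $(U,Y+dU)$. Declare $(U,Y)$ and $(U,Y+dU)$ linked.

Stage 1 destroys the terms of $D(\mathcal F_0)-E$ and the nonconstant demands. Stage 2 creates each demand at its linked slots. Let $\Sigma^+$ be the sum of all other terms created in the two stages. Let $\Sigma^-$ be the sum of the terms destroyed in Stage 2. After both stages, the family has sum

$$
D^*+\Sigma^+-\Sigma^-.\tag{3}
$$

The terms of $\Sigma^-$ have the form $[\beta,\beta+jU]_j$, where $\beta\in\{a,b,Y,Y+dU\}$. Two rough slots $j$ places apart give a term $[X,X']_j$ of $\Sigma^+$. Every other term of $\Sigma^+$ has the form

$$
[\alpha,\beta+jv]_j,\tag{4}
$$

where $\alpha$ has been moved into the slot $(v,\beta)$ and the slot $j$ places further is not swapped. In Stage 2, $v=U$. Formula (4) also holds when $(v,\beta)$ is rough, because the unswapped slot is then $t$-clear.

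**Lemma B.2.**

*(i) The sum $\Sigma^+-\Sigma^-$ is balanced, with formal expressions as vertices. No formal term occurs in both $\Sigma^+$ and $\Sigma^-$.*

*(ii) The ends of each term of $\Sigma^\pm$ are independent. One is uniform, and the other is uniform or a constant in $V$.*

*(iii) There are $O(t^2\eta N^2)$ demands, and $O(t^2\eta N)$ have a given constant as an end. The same two bounds hold for the terms of $\Sigma^\pm$ at each lag. Each variable occurs in $O(t^2)$ terms of $\Sigma^\pm$.*

**Proof.** (i) Compare the terms destroyed and created in either stage. An unswapped slot contributes the same expression to both lists. A swapped slot lies in one term at each signed lag, and the expressions in swapped slots are only permuted. So each stage makes a balanced change. Since $D(\mathcal F_0)-D^*$ is balanced, the first assertion follows.

Define the *step* of $[x,x']_j$ as $(x'-x)/j$, up to sign. Terms of $\Sigma^-$ have step $\pm U$. The step of every term of $\Sigma^+$ involves an $X$- or $Y$-variable. This proves the second assertion.

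(ii) Stage 1 gives the pairs of ends $(X,X')$, $(X,c+jv)$ and $(c,X+jv)$. In Stage 2, the pairs have the form $(w,Y+iU)$, $(Y+iU,w+jU)$, $(w,w+jU)$ or $(Y+iU,Y+(i+j)U)$. Here $w\in\{a,b\}$ is constant or uniform and is independent of $U,Y$, and $0<|j|\le t$. Each of these pairs has the stated property.

(iii) By (F2), for each $x\in V$ the pair $(v,x)$ is $2t$-clear for all but $O(t\eta N)$ values of $v$. When it is $2t$-clear, all terms at that slot belong to $E$. Hence $x$ is an end of $O(t\eta N)$ constant demands at each lag. It is also a constant end of $O(t\eta N)$ terms created in Stage 1 at each lag.

There are $O(t\eta N^2)$ rough slots, and each gives $2t$ nonconstant demands. Each rough slot and each demand gives $O(1)$ terms of $\Sigma^\pm$ at each lag. All the bounds follow. ∎

### B.4 Cancelling the Errors

**Decomposition into faces.** Fix a lag $d$. At each formal vertex, match the incident terms of $\Sigma^+$ with those of $\Sigma^-$. In the directed case, match tails with tails and heads with heads. Lemma B.2(i) allows this and splits the terms into closed walks $x_1,\dots,x_{2\ell}$ with $\ell\ge2$. Index each walk so that the term joining $x_i$ to $x_{i+1}$ lies in $\Sigma^+$ for odd $i$ and in $\Sigma^-$ for even $i$. We may regard the odd-indexed vertices as tails.

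For each walk, take new variables $Z_1,\dots,Z_{2\ell}$, and regard the even-indexed ones as tails. Write $\langle w,w'\rangle$ for the term at lag $d$ joining $w$ and $w'$, with its tail first. Put

$$
C(w_1,w_2,w_3,w_4)=\langle w_1,w_2\rangle-\langle w_2,w_3\rangle+\langle w_3,w_4\rangle-\langle w_4,w_1\rangle .
$$

With cyclic indices, the *faces* of the walk are

$$
(-1)^iC(x_i,x_{i+1},Z_{i+1},Z_i)\qquad(1\le i\le2\ell),
$$

$$
(-1)^{i+1}C(Z_i,Z_{i+1},Z_{2\ell-i},Z_{2\ell+1-i})\qquad(1\le i<\ell).
$$

Each term involving a $Z$-variable occurs once with each sign. Hence the faces of all walks at all lags sum to $\Sigma^--\Sigma^+$. The terms occurring negatively in faces are those of $\Sigma^+$ and those involving a $Z$-variable, each exactly once.

After renaming its vertices, and possibly replacing $d$ by $-d$, each face has the form

$$
[a,b]_d+[a',b']_d-[a,b']_d-[a',b]_d.\tag{5}
$$

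By Lemma B.2(ii), the names can be chosen so that $a,a',b,b'$ are independent, the last three are uniform, and $a$ is uniform or a constant in $V$.

**Stage 3.** For each face (5) we build a *staircase*. Take sequences

$$
a=a_0,a_1,\dots,a_{48}=a',\qquad b=b_0,b_1,\dots,b_{47}=b'.
$$

The $A$-coordinates of the interior elements are new independent uniform variables in $A$, called the *private variables* of the staircase. The $Q_r$-coordinate of $a_i$ is that of $a$ if $i\le2r$, and that of $a'$ otherwise. The same rule defines the $b_j$.

Put $Q_{i/2}=0$ unless $i\in\{2,4,\dots,46\}$. Define the subgroups

$$
H_i=\{s(a_{i+1}-a_i)_A+q:\ s\in\mathbb Z_p,\ q\in Q_{i/2}\},
$$

and define $H'_j$ from the $b_j$ in the same way. Then $a_{i+1}-a_i\in H_i$ and $b_{j+1}-b_j\in H'_j$. We index the elements of these subgroups by the $O(y^2)$ pairs $(s,q)$.

Consider the grid $\{0,\dots,48\}\times\{0,\dots,47\}$. From each point $(i,j)$ with $i+j$ odd, draw the following edges whenever their other endpoints exist:

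- a horizontal edge to $(i+1,j)$, with subgroup $H_i$;
- a vertical edge to $(i,j+1)$, with subgroup $H'_j$.

Each point meets at most one edge of each kind. Put $v_{ij}=(b_j-a_i)/d$. For each endpoint $(i,j)$ of an edge with subgroup $H$, and each $h\in H$, introduce the random slot

$$
(v_{ij}+h/d,\ a_i)\ \text{ for a horizontal edge},\qquad (v_{ij}+h/d,\ b_j)\ \text{ for a vertical edge}.\tag{6}
$$

Both endpoints of an edge give the same coset $v_{ij}+H$ of steps. In an admissible outcome, each endpoint lists this coset without repetition. For every step in the coset, swap the edge's two slots with that step. We call this operation a *coset swap*. If a grid point meets edges of both kinds, declare its two slots with $(s,q)=(0,0)$ linked.

**Lemma B.3.** *In an admissible outcome, a staircase changes the sum of the family by exactly its face (5).*

**Proof.** First count the change at each swapped slot as though all other slots kept their original nodes. Suppose a coset swap exchanges $w,w'$ for all $v\in v_0+H$, where $w'-w\in H$. Its contribution at the signed lag $e$ is

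$$
\sum_{v\in v_0+H}\big([w',w+ev]_e-[w,w+ev]_e+[w,w'+ev]_e-[w',w'+ev]_e\big).
$$

This is zero, because $w+ev$ and $w'+ev$ both run through the coset $w+ev_0+H$.

The count needs correction only where two swapped slots lie within $t$ places. By admissibility, these are the linked pairs. If their nodes change from $x,z$ to $x',z'$, the correction is

$$
[x',z']_d-[x',z]_d-[x,z']_d+[x,z]_d .
$$

Let $R_{ij}$ denote this expression for $(x,x',z,z')=(a_i,a_{i+1},b_j,b_{j+1})$. A linked pair at $(i,j)$ contributes $R_{ij}$ if $i+j$ is odd, and $R_{i-1,j-1}$ if $i+j$ is even. Thus each $R_{ij}$ with $0\le i<48$ and $0\le j<47$ occurs exactly once. Their sum telescopes to (5). ∎

In an admissible outcome, each staircase is more than $t$ places from every swapped slot outside it, so the effects add. By (3) and Lemma B.3, the three stages produce a family with sum $D^*$.

### B.5 Existence of an Admissible Outcome

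We need two estimates. The first says that random slots are well spread.

**Lemma B.4.** *Each random slot fails to be $2t$-clear with probability $O(t\eta)$. For every $(v,x)\in\Gamma^2$, the expected number of random slots equal to $(v,x)$ is $O(t^3y^2\eta)$.*

**Proof.** A random slot of Stage 1 has a fixed step in $S$ and a uniform position. By (F1), it satisfies the first claim. Each arrangement has $O(t\eta N)$ rough slots, so Stage 1 contributes $O(t\eta)$ to the expectation.

A slot of Stage 2 has a uniform step and an independent position, which is uniform or a constant in $V$. The first claim follows from (F2) and $|\Gamma\setminus V|=O(\eta N)$. By Lemma B.2(iii), Stage 2 contributes $O(t^2\eta)$.

Now consider a slot (6). Its *type* consists of its grid point, its edge and its index $(s,q)$, so there are $O(y^2)$ types. Define its *anchor* $z$ to be $a_i$ if the edge is horizontal, and $a_i-h$ if it is vertical. If the step is $w$, the slot equals $(w,z)$ or $(w,z+dw)$, respectively.

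The offsets $(a_i-a)_i$ and $(b_j-b)_j$ are jointly independent of $(a,b)$, and have the same distribution for every face. The element $h$ is a function of these offsets. Since $b$ is uniform and independent of $a$, the step is uniform and independent of the anchor. Moreover $z=a+\kappa$, where $\kappa$ is independent of $a$ and its distribution depends only on the type.

Either $\kappa=0$ identically, or $\kappa_A$ is uniform and independent of the other coordinates of $\kappa$. For $i>0$, this follows from the choice of $a_i$. For $i=0$, a horizontal slot has $\kappa=0$. A vertical edge at $i=0$ has subgroup $H'_j$ with $j$ odd, so that $\kappa=-s(b_{j+1}-b_j)_A$, which is zero or uniform in $A$.

The choice of $V$ therefore gives $\Pr(z\notin V)=O(\eta)$. For $z\in V$, apply (F2) to obtain the first claim.

Finally, fix a type and a signed lag $d$. For such a slot to equal $(v,x)$, its step must be $v$ and its anchor must take one specified value $z_0$. By Lemma B.2(iii), the faces with uniform $a$ contribute $O(t^2\eta N^2)/N^2$ to the expectation. The faces with constant $a$ contribute at most

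$$
\sum_{c\in V}O(t^2\eta N)\,\frac{\Pr(c+\kappa=z_0)}N=O(t^2\eta).
$$

Summing over types and signed lags proves the second claim. ∎

The second estimate applies even to slots that share variables.

**Lemma B.5.** *Any two different random slots that are not linked are $t$-close with probability $O(t\eta)$.*

**Proof.** The $A$-coordinates of all steps and positions are affine functions, with coefficients in $\mathbb Z_p$, of independent uniform elements of $A$. An equation in which one of these elements has a nonzero coefficient holds with probability at most $1/|A|\le\eta$. Call a system *unlikely* if it holds with probability at most $\eta$. There are $O(t)$ choices of $\varepsilon,e$ in (2), so it suffices to treat each system separately.

*Case 1: both slots belong to one staircase.* Adding a common element to all $a_i$ and $b_j$ preserves closeness. By adding an independent uniform element, we may assume that their $A$-coordinates are all independent and uniform, and compare coefficients with respect to them. In each step, the coefficients of the $b_j$ sum to $1/d$. Thus a system with $\varepsilon=-1$ is unlikely.

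Suppose both slots are horizontal, or both are vertical. Unless the system is unlikely, the same coefficient sum forces $e=0$. Comparing positions and steps then forces the same grid point and the same $s$. The two slots must have different $q$, so their steps are never equal.

Suppose the first slot is horizontal, with data $(i,j,h)$, and the second is vertical, with data $(i',j',h')$. The coefficient sum now forces $e=d$, and the system becomes

$$
b_{j'}=b_j+h,\qquad a_i=a_{i'}-h'.
$$

Here $h_A$ involves only the $a$-sequence and $h'_A$ only the $b$-sequence. So the system is unlikely unless $i=i'$, $j=j'$ and $s=s'=0$. It then requires $q=q'=0$, which would make the slots linked.

*Case 2: one slot involves a private variable of a staircase, and the other lies outside that staircase.* The system determines the first slot from the second, which does not involve that variable. Hence it is unlikely.

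*The remaining slots.* A slot (6) involves a private variable whenever $0<i<48$ or $0<j<47$. The points $(0,0)$ and $(48,47)$ meet no edge. The points $(0,47)$ and $(48,0)$ meet only horizontal edges, whose subgroups $H_0$ and $H_{47}$ lie in $A$. Their slots involve private variables unless $s=0$. Thus only the two *corner slots*

$$
\big((b'-a)/d,\ a\big),\qquad\big((b-a')/d,\ a'\big)
$$

remain in each staircase. Each belongs to one negative term of the face. Its step is the step of that term, and its position is an end of that term. It remains to compare corner slots and slots of Stages 1 and 2.

*Case 3: the slots have different origins.* If a negative term involves $Z$-variables, the set of $Z$-variables in its step identifies the term. Every system comparing its corner slot with another remaining slot is therefore unlikely. Set these slots aside.

Assign to a demand its four slots and the corner slots of the terms of $\Sigma^+$ that it creates. Each of their steps involves that demand's $U$ or $Y$, and no other remaining step does.

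Among the other slots, a term $[X,X']_j$ is identified by the two variables in its step. A term (4) from Stage 1 has just the variable of its own swap in its step. A random slot of Stage 1 has a constant step, and two such slots have independent uniform positions.

Consequently all systems are unlikely, except possibly those for two slots assigned to one demand, or for two terms (4) from one swap of Stage 1.

*Case 4: the slots have the same origin.* For a demand $[a,b]_d$, every equation

$$
b-a=\lambda U,\qquad|\lambda|\le3t,\tag{7}
$$

is unlikely. Indeed, $b-a$ is a nonzero constant, so (7) is impossible when $\lambda=0$ and determines $U$ otherwise. This handles the pair $(U,a),(U,b)$.

The coefficient of $Y$ in the positions separates these two slots from the linked pair. Its coefficient in the steps separates all four slots from the corner slots.

We are left with two terms (4) from one swap of Stage 1 or from one demand. For each term, let $u$ be $X-c$, $Y-a$ or $Y+dU-b$, according to its swap. Then $\beta-\alpha=\pm u$, so the term has step $v+u/k$ with $k=\pm j$. The triple $(u,k,\alpha)$ identifies the term. If the two corner slots are $t$-close, then

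$$
(v+u/k,\ \alpha)\quad\text{and}\quad(v+u'/k',\ \alpha')
$$

are $3t$-close. Consider one of the resulting $O(t)$ systems. Unless it is unlikely, the coefficient of $X$ in Stage 1, or of $Y$ in Stage 2, forces $k'=\varepsilon k$. The equation for the steps becomes

$$
u'-u=(1-\varepsilon)kv.
$$

There are three possibilities.

- If $u\ne u'$, this is an equation (7).
- If $u=u'$ and $\varepsilon=-1$, it gives $v=0$.
- If $u=u'$ and $\varepsilon=1$, the terms differ only in $\alpha$, so $\alpha'-\alpha=\pm u$. The position equation is $\pm u=e(v+u/k)$. Comparing the same coefficient forces $e=\pm k$, and again $v=0$.

The equation $v=0$ is impossible in Stage 1 and has probability $1/N$ in Stage 2. So every system is unlikely. ∎

**Completion of the proof of Theorem 1.** Introduce a bad event for each random slot that it is not $2t$-clear. Introduce another for each unlinked pair that it is $t$-close.

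Each slot depends on $O(1)$ variables. By Lemma B.2(iii) and the construction, each variable affects $O(t^2)$ faces and hence $O(t^2y^2)$ slots.

Fix a random slot $\sigma$. It shares variables with $O(t^2y^2)$ slots, to which we apply Lemma B.5. Every other slot is independent of $\sigma$. Each value of $\sigma$ is $t$-close to $O(t)$ elements of $\Gamma^2$, to which we apply Lemma B.4. The bad events involving $\sigma$ therefore have total probability

$$
O(t\eta)+O(t^2y^2)\,O(t\eta)+O(t)\,O(t^3y^2\eta)=O(t^4y^2\eta).
$$

All bad events sharing a variable with a given bad event involve one of $O(t^2y^2)$ slots. Their total probability is

$$
O(t^6y^4\eta)=O(1/y).
$$

For large $n$, Theorem A.1 gives an admissible outcome. By Section B.4, its swaps turn $\mathcal F_0$ into $m$ arrangements with sum $D^*$. This proves (a), (b) and (c). ∎

## C Proof of Corollary 2

By Theorem 1(c), the average of (1) over the family is

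$$
\sum_x\phi_0(h_x)+\frac1{n-1}\sum_{d=1}^t\ \sum_{x\ne x'}\phi_d(h_x,h_{x'}).
$$

In a uniformly random ordering, each of the $n$ pairs of places at lag $d$ holds a uniformly random ordered pair of nodes. The average over all orderings is therefore the same expression.

Fewer than $n-1$ arrangements miss some ordered pair at lag one. Give the nodes distinct features, let $\phi_1$ be the indicator of that pair, and set the other $\phi_d$ to zero. The family average is then zero, while the full average is $1/(n-1)$. ∎

## D Proof of Proposition 3

(i) PG-GNN uses the images of the arrangement $1,2,\dots,n$ under the powers of

$$
\sigma=\begin{cases}(2\ 4\ \cdots\ n-1\ \ n\ \ n-2\ \cdots\ 5\ 3),&n\text{ odd},\\ (1\ 3\ \cdots\ n-1\ \ n\ \ n-2\ \cdots\ 4\ 2),&n\text{ even}.\end{cases}
$$

For even $n$, the pairs $\{i,i+2\}$ with $1\le i\le n-2$ are consecutive in the cycle $\sigma$, so they lie in one orbit. The initial arrangement has only two other pairs at lag two.

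For odd $n$, the same holds for $2\le i\le n-2$. Of the three other pairs, $\{1,3\}$ and $\{1,n-1\}$ lie in a common orbit. In both cases, the covered pairs lie in at most three orbits, each of size at most $n$.

(ii) Add the identity to the family. For $1\le d\le t$, define the $n\times n$ array $L_d(\pi,x)=\pi^dx$. Its rows are permutations, and exactness at lag $d$ makes its columns permutations too.

For $d<e\le t$ and any nodes $a,b$, exactly one member $\pi$ satisfies $\pi^{e-d}a=b$. The unique cell where $(L_d,L_e)=(a,b)$ is then $(\pi,\pi^{-d}a)$. Hence the $t$ squares are mutually orthogonal. ∎
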